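# THE VALUE OF A PERFECT FORECAST IN ACYCLIC NETWORKS WITH MARKOVIAN ARC COSTS

Claude

*Autonomous unpublished manuscript*

A vehicle crosses an acyclic network whose nonnegative arc costs are driven by independent, stationary Markov chains at the nodes. It sees only the current state of its own node, and it may wait there at a fixed cost per period. We ask by what factor its optimal expected cost can fall if the whole future of every chain is revealed in advance. For an individual arc the factor is at most $e$, whatever the chain, and it can exceed 2.58. For a single route of $n$ arcs the worst-case factor is $\Theta(\sqrt{\log n/\log\log n})$. The lower bound needs only two states per node. The upper bound holds for arbitrary independent stationary cost sequences with finite means, and is achieved by a rule that needs no knowledge of their distributions. In every network with more than one route the factor is unbounded.

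---

In this paper we measure what a vehicle loses by not knowing the future in the model of Psaraftis and Tsitsiklis (1993). The vehicle must travel from an origin to a destination in a directed acyclic graph $G$. Each node carries a finite, irreducible Markov chain, whose current state determines the costs of the arcs leaving that node. The vehicle observes a chain only while it is at the corresponding node. In each period it either departs, or waits and pays $C>0$. Psaraftis and Tsitsiklis compute an optimal policy, which departs in *green* states and waits in *red* ones. Let $V$ be its expected cost.

Now give the vehicle a perfect forecast, that is, the entire trajectory of every chain. It then solves a deterministic problem. Let $Z$ be the cost of its best plan, and let $W=EZ$. Clearly $W\le V$. How large can $V/W$ be? The answer bounds the benefit of every possible look-ahead system, including those for which an optimal policy is too hard to compute.

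Our conventions are as follows.

1. Arc costs are nonnegative. The chains are independent and in steady state, and we index them by all the integers. The trip starts at time 0.

2. There is at most one arc from one node to another. A *route* is a path from the origin to the destination. We write $R(G)$ for the supremum of $V/W$ over all choices of chains, arc costs and $C$ with $W>0$.

3. Traversing an arc takes no time. Fixed integer travel times would change none of the results: on a single route they only shift the clocks of the nodes, and the example of Section 2.1 does not depend on them.

4. Outside the examples of Sections 1.3 and 2.1 we choose the unit of cost so that $C=1$. The letter $c$ denotes absolute constants, which may change from line to line.

Psaraftis and Tsitsiklis list look-ahead among their possible extensions and point out the resulting growth of the state space. Azaron and Kianfar (2003) study a version in which the states of adjacent nodes are visible. We know of no earlier worst-case bound on what such information is worth in this model.

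Comparisons with a clairvoyant decision maker are called prophet inequalities (see Hill and Kertz 1992). For cost minimization over a finite horizon, no constant factor is possible even with independent, identically distributed costs (Esfandiari et al. 2017). Positive results there restrict the distribution (Livanos and Mehta 2022) or the range of the costs (Li and Wu 2026). When observations are costly, Samuel-Cahn (1992) and Kösters (2004) give additive bounds for bounded i.i.d. variables, and Correa, Gergatsouli and Ziliotto (2025) compare online and prophet costs in Pandora-type problems. Chawla et al. (2020) obtain the factor $e/(e-1)$ for arbitrarily correlated costs when earlier offers can be recalled. Our vehicle cannot recall an offer, and its costs may have any range and any dependence in time. Stationarity takes the place of those restrictions.

On a long route a new effect appears. A clairvoyant vehicle can make one wait serve several nodes, and it can do so on many time scales at once. Its schedule is a monotone curve in a random medium, and our analysis borrows from the study of such curves. Scale-by-scale approximation combined with a counting argument goes back to Shor (1986) and Leighton and Shor (1989); see Otto, Palmieri and Wagner (2025) for a recent version. Summing squared deviations from chords is in the spirit of Jones (1990), and our lower bound uses repeated bisection, as in Ajtai, Komlós and Tusnády (1984). Those works concern different functionals. Here we must treat an arbitrary stationary law at each node, and we must account for the fact that time cannot run backward. The latter is the source of the $\log\log n$.

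Section 1 treats an individual arc. Section 2 shows that $R(G)$ is finite exactly when $G$ has a single route, and determines its order of growth in that case. Section 3 lists some open questions.

## 1. FORECASTS FOR AN INDIVIDUAL ARC

Let $f(t)$ be the cost of the arc at time $t$, so that

$$Z=\min_{t\ge0}\,\bigl(t+f(t)\bigr).$$

Psaraftis and Tsitsiklis (1993, Section 1) show that the optimal costs-to-go without a forecast are the unique solution of

$$X_m=\min\Bigl(f_m,\;C+\sum_k p_{mk}X_k\Bigr), \tag{1}$$

where $f_m$ is the arc cost in state $m$ and $[p_{mk}]$ is the transition matrix. Write $X(t)$ for the cost-to-go of the state occupied at time $t$. Then $X(t)$ is stationary, $0\le X(t)\le f(t)$, and $V=EX(0)$. By (1), $t+X(t)$ is a submartingale. If $f_m\le C+\sum_k p_{mk}f_k$ for all $m$, then every state is green and $V=Ef(0)$.

### 1.1. The Optimal Policy

**Theorem 1.** *For an individual arc, $V\le eW$.*

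**Proof.** We use a stopping argument of the kind behind Doob's maximal inequality. Fix $y>0$, and let $A$ be the event that $t+X(t)>y$ for $t=0,\dots,\lfloor y\rfloor$. On $A$ we have $Z>y$. Let $\tau$ be the first $t\le\lfloor y\rfloor$ with $t+X(t)\le y$, or $\lfloor y\rfloor$ if there is none. Optional stopping on the event $\{X(0)>y\}$ gives

$$E(X(0)-y)^+\le E\bigl[\tau+X(\tau)-y;\ X(0)>y\bigr]\le E\bigl[X(\lfloor y\rfloor);\,A\bigr].$$

By stationarity, the last term is at most $ey\,P(A)+E(X(0)-ey)^+$. Hence

$$e\,P(Z>y)\ge E\,\frac{(X(0)-y)^+-(X(0)-ey)^+}{y}.$$

For every $x\ge 0$,

$$\int_0^\infty\frac{(x-y)^+-(x-ey)^+}{y}\,dy=\int_0^{x/e}(e-1)\,dy+\int_{x/e}^x\Bigl(\frac xy-1\Bigr)dy=x .$$

Integrating over $y$ therefore gives $eW\ge V$. ∎

### 1.2. A Rule That Needs No Model

The *break-even rule* departs as soon as the arc cost is at most $C$ plus the waiting cost already paid at the present node. It is the rent-or-buy rule of Karlin et al. (1988), applied to a price that may move in both directions.

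**Theorem 2.** *If $f$ is any nonnegative stationary sequence with finite mean, the break-even rule has expected cost at most $5W$.*

**Proof.** The rule departs at the first time $\tau$ with $f(\tau)\le\tau+1$. For an integer $s\ge0$, the variable $Z^{(s)}=\min_{t\ge s}(t-s+f(t))$ has the same law as $Z$. If $Z^{(s)}<s+1$, its minimizer satisfies $t\le 2s$ and $f(t)<t+1$, so $\tau\le2s$. Thus

$$P(\tau\ge 2s+2)\le P(\tau\ge2s+1)\le P(Z\ge s+1),$$

and summing over $s$ gives $E\tau\le2W$. If $f(0)\le1$, the rule pays exactly $Z$. Otherwise $Z\ge1$, and the rule pays at most $2\tau+1\le2\tau+Z$. ∎

### 1.3. A Lower Bound

**Theorem 3.** *If $G$ is an individual arc, then $R(G)\ge1/(2\ln2-1)>2.58$.*

**Proof.** Fix large integers $N$ and $L$, and let $C=1/L$. The chain moves through phases $m=2,\dots,N$, and its state consists of the phase, the part of the phase, and the current cost.

A phase $m<N$ begins with a *slide*, in which the cost falls from $m$ to $m-1$ in steps of $C$. The cost then performs a simple symmetric random walk. If the walk reaches $m+1$ before 0, phase $m+1$ begins. If it reaches 0 first, phase 2 begins in the next period. Phase $N$ is one long slide from $N$ to 0, followed by phase 2. The expected cost never falls by more than $C$ in one period, so all states are green.

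Starting from phase 2, the chain reaches phase $m$ before the cost hits 0 with probability

$$w_m=\prod_{l=2}^{m-1}\frac{l-1}{l+1}=\frac{2}{m(m-1)}.$$

Let $L\to\infty$ with $N$ fixed. The durations of the walks do not depend on $L$, so their steady-state probability and their waiting costs vanish. The steady-state probability of slide $m<N$ tends to $w_m/w$, and that of slide $N$ tends to $Nw_N/w$, where $w$ is a normalizing constant. Hence, in the limit, $wV\ge2\ln N-O(1)$.

Suppose that the trip starts during slide $m\le N/2$, and let $y$ be an integer with $2\le y\le m$. If, for some $l\in\{0,\dots,y-2\}$, the walk in phase $m+l$ visits the level $y-l-2$, then $Z\le y-1+o(1)$ in probability. By the gambler's ruin formula, the probability that these $y-1$ successive walks all end without such a visit is

$$\prod_{l=0}^{y-2}\frac{m-y+2l+1}{m-y+2l+3}=\frac{m-y+1}{m+y-1}.$$

Since $Z\le m$, the conditional mean of $Z$ is in the limit at most

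$$2+m\int_0^1\frac{1-x}{1+x}\,dx=2+(2\ln2-1)m .$$

The slides with $m>N/2$ contribute $O(1)$ to $wW$, again because $Z\le m$. Thus, in the limit, $wW\le(2\ln2-1)\,2\ln N+O(1)$. Now let $N\to\infty$. ∎

## 2. FORECASTS FOR THE ENTIRE NETWORK

### 2.1. Networks With a Choice of Route

The standard two-variable example for cost minimization (see Li and Wu 2026) can be embedded in any network that offers a choice.

**Theorem 4.** *If $G$ has at least two routes, then $R(G)=\infty$, even with two states per node.*

**Proof.** Number the nodes so that all arcs go upward. Some node $v$ lies on one route and not on another. Give cost 1 to every arc $(i,j)$ with $i<v<j$. Every route that avoids $v$ uses such an arc, and no route through $v$ does.

Let the state at $v$ be *bad* with probability $p$, independently in each period. The arcs leaving $v$ cost $1/p$ in the bad state and 0 otherwise. All remaining arcs are free, and $C=1/p$.

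A vehicle that arrives at $v$ without a forecast finds it bad with probability $p$, and then pays at least $1/p$. So $V\ge1$, whereas $0<W\le p$. ∎

From now on $G$ is a single route with nodes $1,\dots,n+1$. Let $f_i(t)$ be the cost of leaving node $i$ at time $t$. Then

$$Z=\min_{0\le t_1\le\dots\le t_n}\Bigl(t_n+\sum_{i=1}^n f_i(t_i)\Bigr).$$

Without a forecast, the arrival time at node $i$ is independent of $f_i$. Hence $V$ is the sum of the $n$ individual arc values, in agreement with recursion (4) of Psaraftis and Tsitsiklis. No such decomposition holds for $W$. For $n\ge3$, put

$$\ell(n)=\sqrt{\ln n/\ln\ln n}.$$

### 2.2. A Route on Which Waits Can Be Shared

**Theorem 5.** *For a route of $n\ge3$ arcs, $R(G)\ge c\,\ell(n)$ with $c>0$. This holds even if each node has two states, drawn independently in each period.*

**Proof.** By adding free arcs, we may assume that $n=2^k-1$ with $k$ large. Node $i\le n$ has *depth* $d\in\{0,\dots,k-1\}$ if $i$ is an odd multiple of $2^{k-d-1}$. Put $i^\pm=i\pm2^{k-d-1}$. The nodes form a complete binary tree, in which the subtree of $i$ consists of the nodes strictly between $i^-$ and $i^+$.

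Let $L_d=2^{k-d}$. At a node of depth $d$, the cost in each period is 0 with probability $1/L_d$, and $L_d$ otherwise. Both states are green, so

$$V=\sum_d2^d(L_d-1)\ge(k-1)2^k.$$

We construct a clairvoyant schedule. Let $\rho_0=\lceil2\sqrt{k\ln k}\,\rceil$, $s_0=0$ and $s_{2^k}=2^{k+1}\rho_0$. In order of increasing depth, let $s_i$ be the first integer $t\ge(s_{i^-}+s_{i^+})/2$ with $f_i(t)=0$. Say that $i$ *fails* if $s_i>s_{i^+}$.

If $i$ fails and none of its ancestors does, leave every node of its subtree at time $s_{i^-}$. Leave each remaining node $i$ at time $s_i$, at no cost. These departure times are nondecreasing and at most $s_{2^k}$. Let $\vartheta$ be the probability that a uniformly random root-to-leaf branch contains a failed node. The maximal costs at each depth add up to $2^k$, so

$$W\le2^{k+1}\rho_0+k2^k\vartheta. \tag{2}$$

Generate the branch by fair coin tosses, with one extra toss at the leaf. This selects nested dyadic intervals of nodes at depths $0,\dots,k$. If $[a,b]$ is the interval at depth $d$, put $\rho_d=2^{d-k-1}(s_b-s_a)$. Then

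$$\rho_{d+1}=\rho_d\pm\zeta_d,\qquad \zeta_d=\frac{s_i-(s_a+s_b)/2}{L_d},\qquad i=\frac{a+b}2,$$

where the sign is fair and independent of $\zeta_d$ and of the past. After a failure, the next toss makes $\rho$ negative with probability $1/2$. Hence $\vartheta\le2P(\min_d\rho_d<0)$.

Given the past, $\zeta_d$ is nonnegative and stochastically smaller than $1/4$ plus a standard exponential variable. This gives $E\cosh(\zeta_d/2)\le3/2$. For $0<\lambda\le1/2$, the power series of $\cosh$ then gives

$$E\cosh(\lambda\zeta_d)\le1+4\lambda^2\cdot\tfrac12\le e^{2\lambda^2},$$

also conditionally on the past. Thus $\exp(-\lambda\rho_d-2\lambda^2d)$ is a supermartingale. With $\lambda=\frac12\sqrt{(\ln k)/k}$ we obtain

$$P(\min_d\rho_d<0)\le\exp(-\lambda\rho_0+2\lambda^2k)\le k^{-1/2}.$$

By (2), $W\le2^{k+1}(\rho_0+\sqrt k)$. Therefore $V/W\ge(\frac14-o(1))\sqrt{k/\ln k}$. ∎

### 2.3. A Matching Upper Bound

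Let $Z_i=\min_{t\ge0}(t+f_i(t))$ be the clairvoyant cost of arc $i$ taken alone. Note that $Z_i\le Z$.

**Theorem 6.** *Let $f_1,\dots,f_n$, $n\ge3$, be independent, nonnegative, stationary sequences with finite means. Then*

$$\sum_{i=1}^nEZ_i\le c\,\ell(n)\,W .$$

*Consequently, the break-even rule applied at every node has expected cost $O(\ell(n))\,W$. In the Markov model, $R(G)=\Theta(\ell(n))$ for a route of $n$ arcs.*

The consequences follow by applying Theorems 1 and 2 to each arc and using Theorem 5. The inequality is proved in Sections 2.4 and 2.5.

The idea is as follows. About $\log n$ time scales matter. To dodge the costs at one scale, a schedule must bend at that scale, and a monotone function cannot bend much at all scales together. Over $D$ scales, this limits the gain to $\sqrt D$ times the variation in the pace of the schedule. We apply this estimate to about $\log\log n$ bands of scales in turn. After each band we keep only the faster half of the route, which ensures that the variations used by the different bands add up to at most the total waiting time.

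### 2.4. Short Descriptions of Monotone Functions

Let $I=(\alpha,\beta]$ carry a probability measure $\mu$ with a density, and write $|v|=\mu(v)$. Fix a repeated bisection of $I$ into half-open intervals of equal measure, which we call *dyadic*. Call a function *affine* if it is an affine function of $\mu((\alpha,x])$. A *sketch* is a function that is defined on finitely many disjoint dyadic intervals and is affine on each.

**Lemma 1.** *For each $r>0$ there is a probability distribution $\pi_r$ on a countable set of sketches, depending only on $r$, $\mu$ and the bisection, with the following property.*

*Let $\varphi$ be nondecreasing on $[\alpha,\beta]$, with $\varphi(\alpha)=0$ and $\varphi(\beta)\le H$. Let $h\ge1$ be an integer. Let $S$ be a finite, nonempty set of positive numbers whose ratios are powers of 2, with $H\le2^h\min S$.*

*Then there are a set $U\subseteq I$ with $|U|\ge3/4$ and sketches $g_r$, $r\in S$, such that the domain of $g_r$ contains $U$, $|g_r-\varphi|\le2r$ throughout that domain, and*

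$$\sum_{r\in S}r\ln\frac1{\pi_r(g_r)}\le c\,\bigl(\sqrt h\,H+\max S\bigr).$$

**Proof.** For a dyadic interval $v$, let $\Delta_v$ be the increment of $\varphi$ across $v$. Let $a_v$ be the supremum on $v$ of the distance between $\varphi$ and its affine chord. Call $v$ *steep* if $\Delta_v>4H|v|$.

Grow a binary tree from $I$ by bisection, stopping at steep intervals and at depth $h+2$. Let $U$ be the union of the leaves that are not steep. The steep leaves have total measure at most $1/4$, so $|U|\ge3/4$. The root is not steep and no other vertex has a steep parent, so every vertex has $\Delta_v\le8H|v|$. Therefore

$$\sum_{\text{leaves}}\Delta_v^2/|v|\le8H^2.$$

Put $\delta_v=\Delta_v$ at a leaf, and $\delta_v=|\Delta_{v'}-\Delta_{v''}|/2$ at a vertex with children $v',v''$. The identity

$$\frac{\Delta_{v'}^2}{|v'|}+\frac{\Delta_{v''}^2}{|v''|}-\frac{\Delta_v^2}{|v|}=\frac{4\delta_v^2}{|v|}$$

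telescopes over the tree and gives $\sum_v\delta_v^2/|v|\le10H^2$.

At a leaf, $a_v\le\delta_v$. At any other vertex, $a_v\le\delta_v+\max(a_{v'},a_{v''})$, and so

$$\frac{a_v^2}{|v|}\le\frac{4\delta_v^2}{|v|}+\frac23\Bigl(\frac{a_{v'}^2}{|v'|}+\frac{a_{v''}^2}{|v''|}\Bigr).$$

Summing yields $\sum_va_v^2/|v|\le120H^2$. Since $\sum_v|v|\le h+3$, the Cauchy–Schwarz inequality gives

$$\sum_va_v\le c\sqrt h\,H. \tag{3}$$

To define $g_r$, descend from the root. Label $v$ *keep* if $a_v\le r$. If $a_v>r$, label it *discard* when it is a leaf, and otherwise label it *split* and continue with its children. A leaf that is not steep has $a_v\le4H2^{-h-2}\le r$, so the kept intervals cover $U$. Put $z(x)=\lfloor\varphi(x)/r\rfloor$. On each kept interval, let $g_r$ be the chord of $rz$. Then $|g_r-\varphi|\le2r$.

The sketch $g_r$ is determined by a record with three parts: the labels, the integer $z(\beta)$, and one integer

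$$y_v=2z(x_1)-z(x_0)-z(x_2)$$

for each split interval $v=(x_0,x_2]$ with bisection point $x_1$. We have $|y_v|\le2a_v/r+2\le4a_v/r$.

Now generate a record at random. Choose each label uniformly from the three possibilities, and choose each integer $y$ with probability proportional to $(1+|y|)^{-2}$, all independently. The mean number of children is $2/3$, so the record is almost surely finite. Let $\pi_r$ be the law of the sketch it describes. Then

$$\ln\frac1{\pi_r(g_r)}\le c\Bigl(1+\ln\bigl(1+\tfrac Hr\bigr)\Bigr)+c\sum_{v:\,a_v>r}\Bigl(1+\ln\frac{a_v}r\Bigr).$$

Multiply by $r$ and sum over $S$. Because $S$ lies in a geometric sequence, the first term contributes at most $c(H+\max S)$, and each vertex $v$ contributes at most $ca_v$. The lemma follows from (3). ∎

### 2.5. Proof of Theorem 6

Since $\sum_iEZ_i\le nW$, we may assume that $n$ is large and $W>0$.

**STEP 1. (Scales)** Put $T=2W$ and $k=\lceil\log_2n\rceil$. For $j=0,\dots,k$, define

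$$r_j=2^{-j}T,\qquad q_j(i)=P(Z_i>15r_j),\qquad M=\sum_{j=0}^kr_j\sum_{i=1}^nq_j(i).$$

For $y\ge T$ we have $P(Z>y)\le1/2$. The $Z_i$ are independent and at most $Z$, so

$$\sum_iP(Z_i>y)\le-\ln P(Z\le y)\le2P(Z>y).$$

Integrate $\sum_iP(Z_i>y)$ separately over $[0,15r_k]$, over the intervals $[15r_j,30r_j]$, and over $[30T,\infty)$. This gives

$$\sum_iEZ_i\le15T+15M+T.$$

It therefore suffices to prove that $M\le cT\sqrt{k/\ln k}$.

**STEP 2. (Bands and blocks)** Let $u=\lfloor\frac13\log_2k\rfloor$ and $D=\lceil k/u\rceil$. For large $n$ we have $1\le u\le D$ and $u(k+1)\le2^D$. For $\kappa\in\{0,1,2\}$, consider the *bands*

$$J_b=\{\,j\le k:\ (3b+\kappa)D\le j<(3b+\kappa+1)D\,\},\qquad b=0,\dots,u-1 .$$

The three families together cover $\{0,\dots,k\}$. Fix $\kappa$ so that its bands account for at least $M/3$. Put $d_0=0$, and $d_b=(3b+\kappa-1)D$ for $1\le b\le u$. For $j\in J_b$ we then have

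$$d_{b+1}-d_b\le4D,\qquad d_b\le j\le d_{b+1}-D,\qquad\text{and}\quad j\ge d_b+D\ \text{ if }b\ge1. \tag{4}$$

Identify node $i$ with the real interval $(i-1,i]$, and write $q_j(x)=q_j(\lceil x\rceil)$. For $I\subseteq(0,n]$, define

$$m_b(I)=\sum_{j\in J_b}r_j\int_Iq_j(x)\,dx,\qquad M_b(I)=\sum_{b'=b}^{u-1}m_{b'}(I),\qquad M_u(I)=0.$$

The only *block* of stage 0 is $(0,n]$. Cut each block of stage $b<u$ into $B_b=2^{d_{b+1}-d_b}$ consecutive half-open intervals with equal values of $M_{b+1}$. These are its *children*, and they are the blocks of stage $b+1$. There are $2^{d_b}$ blocks of stage $b$. They depend only on the distributions of the costs.

**STEP 3. (A uniform estimate)** Let $I$ be a block of stage $b<u$ with $m_b(I)>0$. Equip it with $\mu=m_b(\cdot)/m_b(I)$ and the distributions of Lemma 1. Let $j\in J_b$, and write $r=r_j$.

A *guess* for $(I,j)$ is a tuple $\gamma=(p,p',g^+,g^-)$. Here $p\in\{0,\dots,2^j\}$, $p'\in\{0,\dots,2^{j+1}\}$, and $g^\pm$ are sketches in the support of $\pi_r$. The domain of $\gamma$ is the intersection of the domains of $g^+$ and $g^-$. At a point $x$ of this domain that lies in the $l$th child of $I$, the guess predicts the departure time

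$$\hat t_\gamma(x)=pr+(l-1)\frac{p'r}{B_b}+g^+(x)-g^-(x).$$

Call such an $x$ *blocked* if $f_{\lceil x\rceil}(t)>r$ for all integers $t$ with $|t-\hat t_\gamma(x)|\le7r$. Let $N_\gamma$ be the Lebesgue measure of the blocked points. Let $Q_\gamma$ be the integral of $q_j$ over the domain of $\gamma$.

**Lemma 2.** *With probability greater than $1/2$, all such $I$, $j$ and $\gamma$ satisfy*

$$N_\gamma\ge\frac{Q_\gamma}2-\ln\frac1{\pi_{r_j}(g^+)}-\ln\frac1{\pi_{r_j}(g^-)}-4(j+1). \tag{5}$$

**Proof.** If $Z_i>15r$, then $f_i(t)>r$ for $t=0,\dots,\lfloor14r\rfloor$. A window of length $14r$ contains at most $\lfloor14r\rfloor+1$ integers. By stationarity, $x$ is thus blocked with probability at least $q_j(x)$, and $EN_\gamma\ge Q_\gamma$.

The contributions of the different nodes to $N_\gamma$ are independent and lie in $[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $Ee^{-N_\gamma}\le e^{-Q_\gamma/2}$. By Markov's inequality, (5) fails with probability at most

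$$\pi_{r}(g^+)\,\pi_{r}(g^-)\,e^{-4(j+1)}.$$

For each $j$ there are at most $2^{d_b}\le2^j$ relevant blocks and at most $6\cdot4^j$ pairs $(p,p')$. The total probability of failure is at most $\sum_{j\ge0}6\cdot8^je^{-4(j+1)}<1/2$. ∎

Since $P(Z\le T)\ge1/2$, there is a realization of the costs for which $Z\le T$ and all the inequalities (5) hold. We fix it, together with an optimal schedule $t_1,\dots,t_n$. The remainder of the proof is deterministic.

**STEP 4. (One band)** Put $t(0)=0$ and $t(x)=t_{\lceil x\rceil}$ for $x>0$. For $I=(\alpha,\beta]$, the waiting cost and the arc cost incurred in $I$ are

$$\Delta(I)=t(\beta)-t(\alpha),\qquad F(I)=\int_If_{\lceil x\rceil}(t(x))\,dx .$$

Both are additive and at most $T$. Call a block of stage $b$ *fast* if $\Delta(I)\le2^{b-d_b}T$. The block $(0,n]$ is fast.

Let $I$ be a fast block of stage $b<u$. Write $B=B_b$, and let $\Delta_1,\dots,\Delta_B$ be the values of $\Delta$ on its children, from left to right. Call the $B/2$ children with the smallest values *light*, breaking ties arbitrarily. Let $\sigma$ be the largest value of $\Delta$ on a light child. Then

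$$\sigma\le\frac{2\Delta(I)}B\le2^{b+1-d_{b+1}}T, \tag{6}$$

so the light children are fast. Because $\sigma$ is a median, we also have

$$H(I):=\sum_{l=1}^B|\Delta_l-\sigma|=\Delta(I)-2\sum_{l\text{ light}}\Delta_l . \tag{7}$$

**Lemma 3.** *There are absolute constants $c_1,c_2$ such that every fast block of stage $b<u$ satisfies*

$$m_b(I)\le\Lambda H(I)+8F(I)+\varepsilon_b,$$

*where $\Lambda=c_1\sqrt D$ and $\varepsilon_b=c_2\sum_{j\in J_b}(j+1)r_j$.*

**Proof.** We may assume that $m_b(I)>0$. Let $j\in J_b$. By (4), (6), (7) and $b+1\le D$,

$$\sigma\le r_j,\qquad H(I)\le\Delta(I)\le2^{4D}r_j .$$

For $x$ in the $l$th child of $I=(\alpha,\beta]$, let $\omega(x)\in[0,\Delta_l]$ be the increment of $t$ from the left endpoint of that child to $x$. Define

$$\varphi^+(x)=\sum_{l'<l}(\Delta_{l'}-\sigma)^++(\omega(x)-\sigma)^+,\qquad\varphi^-(x)=\sum_{l'<l}(\sigma-\Delta_{l'})^+,$$

and $\varphi^\pm(\alpha)=0$. Both functions are nondecreasing and at most $H(I)$, and

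$$t(x)=t(\alpha)+(l-1)\sigma+\varphi^+(x)-\varphi^-(x)+\min(\omega(x),\sigma). \tag{8}$$

Apply Lemma 1 to $\varphi^+$ and to $\varphi^-$, with $H=H(I)$, $h=4D$ and $S=\{r_j:j\in J_b\}$. This gives sets $U^\pm$ and sketches $g_j^\pm$. For each $j\in J_b$, form the guess

$$\gamma_j=\bigl(\lfloor t(\alpha)/r_j\rfloor,\ \lfloor B\sigma/r_j\rfloor,\ g_j^+,\ g_j^-\bigr).$$

It is admissible because $t(\alpha)\le T$ and $B\sigma\le2T$. The five terms of (8) are reproduced with errors at most $r_j$, $r_j$, $2r_j$, $2r_j$ and $r_j$. So $|t(x)-\hat t_{\gamma_j}(x)|\le7r_j$ on the domain of $\gamma_j$.

It follows that the schedule pays $f_{\lceil x\rceil}(t(x))>r_j$ at every point blocked for $\gamma_j$. The numbers $r_j$ below any given value add up to at most twice that value. Hence

$$\sum_{j\in J_b}r_jN_{\gamma_j}\le2F(I).$$

Every domain contains $U^+\cap U^-$, whose $\mu$-measure is at least $1/2$. Hence

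$$\sum_{j\in J_b}r_jQ_{\gamma_j}\ge m_b(I)/2 .$$

Multiply (5) by $r_j$, sum over $J_b$, and bound the logarithms by Lemma 1. The result is

$$2F(I)\ge\tfrac14m_b(I)-c\sqrt D\,H(I)-c\sum_{j\in J_b}(j+1)r_j,$$

which is the assertion. ∎

**STEP 5. (All bands)** Define $\eta_u=0$ and $\eta_b=\varepsilon_b+B_b\eta_{b+1}$. We claim that every fast block of stage $b$ satisfies

$$M_b(I)\le\Lambda\Delta(I)+8(2^{u-b}-1)F(I)+\eta_b. \tag{9}$$

This is trivial for $b=u$. Suppose that it holds at stage $b+1$, and let $I$ be a fast block of stage $b$. Its light children are fast, and they carry exactly half of $M_{b+1}(I)$. Therefore

$$M_{b+1}(I)\le2\Lambda\sum_{l\text{ light}}\Delta_l+16(2^{u-b-1}-1)F(I)+B_b\eta_{b+1}.$$

Add the inequality of Lemma 3. By (7), the terms containing $\Lambda$ add up to exactly $\Lambda\Delta(I)$. This proves (9).

It remains to bound $\eta_0=\sum_{b<u}2^{d_b}\varepsilon_b$. We have $\varepsilon_0\le cT$. For $b\ge1$, (4) gives $2^{d_b}\varepsilon_b\le c(k+1)2^{-D}T$. Since $u(k+1)\le2^D$, it follows that $\eta_0\le cT$.

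Finally, apply (9) to $(0,n]$:

$$M/3\le c\bigl(\sqrt D+2^u+1\bigr)T.$$

Here $D=O(k/\ln k)$ and $2^u\le k^{1/3}$. Thus $M\le cT\sqrt{k/\ln k}$, and Theorem 6 follows from Step 1. ∎

## 3. CONCLUSIONS AND POSSIBLE EXTENSIONS

We have determined, up to absolute constants, the worst-case value of a perfect forecast on every acyclic network with nonnegative costs and independent, stationary environments. It is unbounded when there is a choice of route, and it is $\Theta(\sqrt{\log n/\log\log n})$ on a single route of $n$ arcs.

The upper bound also has a consequence for general networks. Suppose that every route has at most $n$ arcs, and that the vehicle must choose its route before it receives the forecast. Applying Theorem 6 to the chosen route shows that its expected cost is at least $V/O(\ell(n))$. Thus a forecast that is used only to time departures can improve on the policy of Psaraftis and Tsitsiklis by at most this slowly growing factor.

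Several questions remain.

1. We have not found the exact value of $R(G)$ for an individual arc. Theorems 1 and 3 place it between $1/(2\ln2-1)\approx2.589$ and $e\approx2.718$.

2. Independence among the nodes is essential to our argument, both in Lemma 2 and in the decomposition of $V$. Real weather is correlated in space, and it would be useful to know the worst-case factor on a route whose cost sequences are only jointly stationary.

3. An intermediate model reveals the future of a node's chain only when the vehicle arrives there. On a single route the expected cost is then $\sum_iEZ_i$, so by Theorem 1 such local forecasts gain a factor of at most $e$. In a general network they also influence the choice of the next node, and we do not know how their worst-case value grows with the length of the longest route.
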